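# Sharp Concentration for Polynomials of Heavy-Tailed Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tail exponent of an arbitrary polynomial of fixed degree in independent and identically distributed heavy-tailed variables. For tails between the polynomial and the stretched exponential ones, we prove that all but a bounded number of the variables can be replaced by Gaussians, at the price of a factor $1\pm\epsilon$ in the threshold and in the exponent. This holds at every deviation level, uniformly in the dimension and in the coefficients, with no assumption on influences. For polynomial tails with finite variance, the exponent is that of the Gaussian tail plus an explicit sum of powers of the influences. In particular, for Weibull and polynomial tails we obtain Hanson–Wright inequalities whose exponent is asymptotically exact for every matrix.

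*Mathematics Subject Classification:* 60E15, 60F10, 60G15.

## 1. Introduction

A sum of independent heavy-tailed variables deviates from its mean through a collective Gaussian fluctuation or through one large summand [19, 20]. Bakhshizadeh, Maleki and de la Peña [2] turned this picture into a concentration inequality with asymptotically correct constants. They closed their paper by proposing that results which rest on the moment generating function, the Hanson–Wright inequality among them, should extend to heavy-tailed laws with finite variance. We carry this out for quadratic forms with Weibull or polynomial tails. For every degree, we reduce the heavy-tailed problem to the Gaussian one.

Two general tools are available for polynomials, and neither identifies the tail exponent.

1. Moment inequalities [12, 14, 15, 17] hold for all coefficients and all deviation levels. They lose a constant factor in the exponent, so they determine a small probability only up to an unknown power.
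2. Invariance principles [18, 21] lose no constant factor. They require every variable to have small influence, and their error is additive, so they do not see smaller probabilities.

Our starting point is that heavy tails supply the missing influence condition. Consider a deviation of size $t$ and probability $e^{-p}$. One variable can take a value much larger than $p$ at a cost of only $e^{-\epsilon p}$. So either a few such values already produce the deviation, or all partial derivatives are much smaller than $t/p$. In the second case Lindeberg's replacement works with a relative error. A truncation argument joins the two cases.

## 2. Main contributions

### 2.1 Concentration

Let $X_1,\dots,X_n$ be independent copies of an unbounded random variable $X$, and put
$$I(t)=-\log\mathbb P(|X|\ge t).$$
Let $F$ be a polynomial of degree at most $d$, and of degree at most $D\le d$ in each variable. We also write $F$ for $F(X_1,\dots,X_n)$.

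**Definition 1.** Suppose $\mathbb EX^{2D}<\infty$, and let $\xi(x)=(x^r-\mathbb EX^r)_{1\le r\le D}$. There is a unique function $f(u_1,\dots,u_n)$, affine in each $u_i\in\mathbb R^D$, such that
$$F(x)=f(\xi(x_1),\dots,\xi(x_n)).$$
Let $Z_1,\dots,Z_n$ be centered Gaussian vectors with the covariance $\Sigma$ of $\xi(X)$, independent of each other and of the $X_i$. For $S\subset\{1,\dots,n\}$, the *hybrid* $F_S$ is the value of $f$ at $u_i=\xi(X_i)$ for $i\in S$ and $u_i=Z_i$ for $i\notin S$.

If $F$ is multilinear, $F_S$ is obtained by replacing the variables outside $S$ with Gaussians of the same mean and variance.

Our first assumption is that, for some $\alpha\in(0,1)$ and some $C,t_0$,
$$\frac{I(t)}{\log t}\to\infty,\qquad I(\lambda t)\le C\lambda^\alpha I(t)\quad(\lambda\ge1,\ t\ge t_0).\tag{A}$$
This covers lognormal laws, Weibull laws of shape less than one, and powers $\mathcal N(0,1)^\kappa$ with integer $\kappa\ge3$. It requires no symmetry, density or regular variation. Write $B^\epsilon=\{x:\operatorname{dist}(x,B)<\epsilon\}$.

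**Theorem 1 (Invariance at every level).** *Assume (A). For every $d$ and $\epsilon\in(0,1)$ there is a constant $K$, depending only on $d$, $\epsilon$ and the law of $X$, with the following property. For every $n$, every polynomial $F$ of degree at most $d$, and every Borel set $B\supset\{|x|>1\}$,*
$$\mathbb P(F\in B)\le K\max_{|S|\le K}\mathbb P(F_S\in B^\epsilon)^{1-\epsilon},\qquad \max_{S}\mathbb P(F_S\in B)\le K\,\mathbb P(F\in B^\epsilon)^{1-\epsilon}.$$

The proof is in Section 5.2.

**Remark 1.** The polynomial is not normalized, so the theorem applies to $F/t$ for every $t>0$:
$$\mathbb P(|F|>t)\le K\max_{|S|\le K}\mathbb P\big(|F_S|>(1-\epsilon)t\big)^{1-\epsilon},$$
with a matching bound in the other direction. The best set $S$ may depend on $t$. No transition window between regimes is excluded.

### 2.2 Applications of Theorem 1

In this subsection we assume
$$-t^{-\alpha}\log\mathbb P(\pm X>t)\to c_\pm,\qquad 0<\alpha<1,\quad 0<c_+<\infty,\quad 0<c_-\le\infty.\tag{W}$$
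For $y\in\mathbb R^n$ define
$$J(y)=\sum_{y_i>0}c_+y_i^\alpha+\sum_{y_i<0}c_-|y_i|^\alpha.$$
Let $F^y$ be the value of $f$ at $u_i=Z_i+(y_i,y_i^2,\dots,y_i^D)$. This is a Gaussian polynomial.

**Corollary 1.** *Assume (W), and let $\Theta(t)=\sup_y e^{-J(y)}\,\mathbb P(|F^y|>t)$. For every $d$ and $\epsilon\in(0,1)$ there is $K$ such that, for all $n$, $F$ and $t>0$,*
$$\mathbb P(|F|>t)\le K\,\Theta((1-\epsilon)t)^{1-\epsilon},\qquad \Theta(t)\le K\,\mathbb P(|F|>(1-\epsilon)t)^{1-\epsilon}.$$

Thus the exponent depends on the law of $X$ only through $\alpha$, $c_\pm$ and the first $2D$ moments. In degree two it can be written out.

Assume $\mathbb EX=0$ and $\mathbb EX^2=1$. Put $\mu=\mathbb EX^3$ and $\tau=(\mathbb EX^4-1-\mu^2)^{1/2}>0$. Let $A\ne0$ be a symmetric matrix with diagonal $a\in\mathbb R^n$. Let $A_0$ be its off-diagonal part, with eigenvalues $\lambda_j$. Set
$$Q_A=\sum_{i,j}A_{ij}X_iX_j-\operatorname{tr}A,\qquad \sigma^2=\operatorname{Var}Q_A.$$
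Define $\mathcal I_A(t)$ as the infimum of the *cost*
$$J(y)+\tfrac12|h|^2+\tfrac12z^2+\tfrac12\sum_j\big(b_j-\log(1+b_j)\big)\tag{1}$$
over those $y,h\in\mathbb R^n$, $z\in\mathbb R$ and $b\in(-1,\infty)^n$ for which the *value*
$$\big(y^{T}Ay+2y^{T}A_0h+h^{T}A_0h\big)+\big(\mu\langle a,h\rangle+\tau|a|z\big)+\sum_j\lambda_jb_j\tag{2}$$
has modulus at least $t$. Here $y$ records the big jumps, $(h,z)$ a Gaussian shift, and $b$ a change of variance.

**Corollary 2 (Exact Hanson–Wright exponent).** *Assume (W). For every $\epsilon\in(0,1)$ there is $K$ such that, for all $n$, $A$ and $t>0$,*
$$K^{-1}e^{-(1+\epsilon)\mathcal I_A(t)}\le\mathbb P(|Q_A|>t)\le Ke^{-(1-\epsilon)\mathcal I_A(t)}.$$
*Moreover, with $C,\epsilon_0$ depending only on the law of $X$,*
$$\mathcal I_A((1+\epsilon)t)\le(1+C\epsilon)\,\mathcal I_A(t)\qquad(0<\epsilon\le\epsilon_0).\tag{3}$$

Corollaries 1 and 2 are proved in Sections 5.3 and 5.4. They yield a four-term inequality in which every constant is optimal.

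**Corollary 3.** *In the same setting, let $c_*=\min(c_+,c_-)$ and*
$$t_1=\sigma\sqrt{2p},\qquad t_2=2p\|A_0\|_{\rm op},$$
$$t_3=2\Big(\frac{2p}{(2+\alpha)c_*}\Big)^{1/\alpha}\Big(\frac{2\alpha p}{2+\alpha}\Big)^{1/2}\max_i|A_0e_i|,\qquad t_4=p^{2/\alpha}\sup_{J(y)\le1}|y^TAy|.$$
*Then $\mathbb P(|Q_A|>t_1+t_2+t_3+t_4)\le Ke^{-(1-\epsilon)p}$ for all $p>0$. Along any sequence of matrices and levels $p\to\infty$ for which the other three terms are $o(t_k)$, we have $\log\mathbb P(|Q_A|>t_k)\sim-p$.*

*Proof.* Take a point of cost at most $p$. Then $|y^TAy|\le t_4$. Since $\|y\|_1\le(J(y)/c_*)^{1/\alpha}$, optimizing the division of $p$ between $y$ and $h$ gives $2|y^TA_0h|\le t_3$.

The rest of (2) is the mean of
$$G=u^TA_0u+\mu\langle a,u\rangle+\tau|a|w$$
under a law of $(u,w)$ whose entropy relative to the standard Gaussian is at most $p$ (see Section 5.4). Diagonalization gives, as in [16],
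$$\log\mathbb Ee^{sG}\le\frac{\sigma^2s^2}{2(1-2|s|\|A_0\|_{\rm op})}\qquad(2|s|\|A_0\|_{\rm op}<1).$$
By the entropy inequality, that mean has modulus at most $t_1+t_2$. So $\mathcal I_A(t)\ge p$ for $t>\sum_kt_k$, which proves the inequality.

If $t_k$ dominates, there is a point of cost $(1+o(1))p$ whose value has modulus $(1+o(1))t_k$.

- For $k=1$, take $y=0$ and $(h,z,b_j)=s(\mu a,\tau|a|,2\lambda_j)$ with $s=\sqrt{2p}/\sigma$.
- For $k=2$, use only $h$, along an extreme eigenvector.
- For $k=3,4$, use the optimizers that define $t_k$.

Now (3) gives $\mathcal I_A(t_k)\sim p$. ∎

### 2.3 Polynomially decaying tails

When $I(t)$ is of order $\log t$, the number of places where a jump can occur affects the exponent. Assume
$$I(t)/\log t\to\gamma\in(2D,\infty).\tag{B}$$
For multilinear polynomials this asks only for $\gamma>2$. Define
$$T(t)=\sum_{i=1}^n\sum_{r=1}^D\Big(\frac{\sigma_{i,r}}t\Big)^{\gamma/r},\qquad \sigma_{i,r}^2=\mathbb E\Big[\frac{\partial f}{\partial u_{i,r}}(Z)^2\Big].$$
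For multilinear $F$ and $\operatorname{Var}X=1$, the number $\sigma_{i,1}^2$ is the influence of $X_i$.

**Theorem 2 (Nagaev-type formula for polynomials).** *Assume (B). For every $d$ and $\epsilon\in(0,1)$ there is $K$ such that, for all $n$, all $F$, all $t>0$ with $t^2\ge\mathbb EF^2$, and all Borel sets $B$,*
$$\mathbb P(F\in B)\le(1+\epsilon)\,\mathbb P(F_\emptyset\in B^{\epsilon t})+K\,T(t)^{1-\epsilon}.$$
*The same holds with $F$ and $F_\emptyset$ exchanged. Furthermore,*
$$\mathbb P(|F|>t)\ge K^{-1}T(t)^{1+\epsilon}.$$

**Corollary 4.** *Let $\mathbb EX=0$, $\mathbb EX^2=1$ and $I(t)\sim\gamma\log t$. Suppose that $\gamma>4$, or that $\gamma>2$ and $a=0$. Let $\mathcal I_A^0$ be defined like $\mathcal I_A$ with $y=0$, omitting the terms in $\mu,\tau$ if $a=0$. Put*
$$\Pi=e^{-\mathcal I_A^0(t)}+\sum_i\Big(\frac{|A_0e_i|}t\Big)^\gamma+\sum_i\Big(\frac{|a_i|}t\Big)^{\gamma/2}.$$
*For every $\epsilon\in(0,1)$ there is $K$ such that, for all $n$, $A$ and $t\ge\sigma$,*
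$$K^{-1}\Pi^{1+\epsilon}\le\mathbb P(|Q_A|>t)\le K\Pi^{1-\epsilon}.$$

Both statements are proved in Section 5.5.

## 3. Discussion of the sharpness of Theorem 1

The following examples explain the form of the theorem.

1. *It fails for $\alpha=1$.* Let $X$ have density $e^{-|x|}/2$, and take $F=\sum_iX_i$ and $t=n$. Hybrids with $|S|$ bounded have exponent $n/4+o(n)$. Cramér's rate is strictly smaller than $1/4$, because $-\log(1-s^2)>s^2$.
2. *It fails for polynomial tails.* For a centered sum satisfying (B), $\mathbb P(|F|>n)=n^{1-\gamma+o(1)}$. Hybrids with $|S|$ bounded give at most $n^{-\gamma+o(1)}$.
3. *The set $B$ cannot be an arbitrary half-line.* If $\mathbb EX^2=1$, the polynomial $n^{-1}\sum_i(1-X_i^2)$ never exceeds $1$, while $F_\emptyset$ is a nondegenerate Gaussian.
4. *The number of retained variables is not bounded in terms of $d$ alone.* Take $F=\sum_{i\ne j\le2k}X_iX_j$ under (W) with $c_\pm=1$, and let $t\to\infty$. Under the constraint $J(y)\le1$, at most $k$ jumps give $|F(y)|\le1-1/k$. Using $2k$ equal jumps gives $(1-\frac1{2k})(2k)^{2-2/\alpha}$, which is larger when $\alpha$ is close to $1$.

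## 4. Comparison with existing inequalities

### 4.1 Sums

For Weibull sums, the Gaussian range, the big-jump range and their transition go back to A. V. Nagaev [19]. See [3] for the rate function at the transition and [2] for finite-sample bounds. Weighted and multivariate sums are treated in [10] and [9]. For $F=\sum_i(X_i-\mathbb EX)$, the quantities in Corollary 1 and Theorem 2 reduce to the classical ones of [3, 20].

### 4.2 Moment inequalities for polynomials

Latała [15] found the moments of Gaussian chaoses up to constants. Kolesko and Latała [14] did the same for symmetric variables with log-convex tails; see also the recent work of Meller [17].

The result closest to Corollary 3 is that of Götze, Sambale and Sinulis [12, Proposition 1.5 and Section 6]. They bound $|Q_A|$, with probability $1-2e^{-p/C}$, by a multiple of
$$\max\Big(p^{1/2}\|A\|_{\rm HS},\ p\|A\|_{\rm op},\ p^{\frac12+\frac1\alpha}\max_i|Ae_i|,\ p^{\frac2\alpha}\max_{i,j}|A_{ij}|\Big).$$
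Their inequality needs only an upper bound on the tail of $X$. Under (W), Corollary 3 identifies the four constants, and Corollary 2 gives the exponent when several terms compete. For upper bounds under polynomial tails, see [4].

### 4.3 Invariance principles and large deviations

The invariance principles of Rotar' [21] and of Mossel, O'Donnell and Oleszkiewicz [18] concern low-influence polynomials and have an additive error. Fang and Koike [8] obtain relative errors for homogeneous sums in a zone of normal approximation. Augeri [1] proves large deviation principles for nonlinear functionals of Weibull variables when translations govern the deviation and the functional has a deterministic equivalent. In Corollary 1 the Gaussian part may contribute at the same order as the jumps, and no structure is assumed on the coefficients.

Several of our tools have precedents. Lindeberg's method was applied to free energies in [5, 6]. Conditioning on influential variables underlies the regularity lemma of [7]. Inequality (11) is an iterated Rosenthal inequality of the kind used in [11, 14]. The moment computation in Lemma 6 follows [13].

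## 5. Proofs of the main results

### 5.1 Preliminaries

Constants $C,c$ may depend on $d$, the law of $X$ and parameters that have been fixed. They never depend on $n$, the polynomial, the set $B$ or the level $p$.

We use multi-indices $\mathbf r\in\{0,\dots,D\}^n$ with $|\mathbf r|=\sum_ir_i\le d$ and support $S(\mathbf r)$. Put $u^{\mathbf r}=\prod_{i\in S(\mathbf r)}u_{i,r_i}$, and let $\partial_{\mathbf r}$ be the corresponding mixed derivative. The function $f$ lies in the span $\mathcal P$ of the $u^{\mathbf r}$. For $g\in\mathcal P$, write $\|g\|_q=\|g(Z)\|_{L^q}$, write $g_S$ for its hybrids, and let $\nabla_ig$ be its gradient in $u_i$. We abbreviate $\boldsymbol\xi=(\xi(X_i))_i$.

Since $X$ has infinite support, $\Sigma$ is invertible. So $\|g\|_2$ is comparable to the Euclidean norm of the coefficients of $g$, and
$$\sum_{\mathbf r}\|\partial_{\mathbf r}g\|_2^2\le C\|g\|_2^2.\tag{4}$$

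We use two classical hypercontractive inequalities. Nelson's states that $\|G\|_{q'}\le(\frac{q'-1}{q-1})^{l/2}\|G\|_q$ on the $l$-th Wiener chaos, for $1<q\le q'$. Bonami's states that $\|G\|_q\le(q-1)^{d/2}\|G\|_2$ for $q\ge2$ and Hilbert-valued Rademacher polynomials of degree at most $d$.

**Lemma 1.** *Let $g\in\mathcal P$, let $2\le q\le q'$, and let $Z'$ be an independent copy of $Z$. With $C=C(d)$,*
$$\|g(2Z)\|_q+\|\langle\nabla g(Z),Z'\rangle\|_q\le C\|g\|_q,\qquad \|g\|_{q'}\le C(q'/q)^{d/2}\|g\|_q,$$
*and $\mathbb P(|g(Z)|\ge\frac12\|g\|_q)\ge e^{-Cq}$.*

*Proof.* Since $g$ is affine in each $u_i$, we have $g(sZ)=\mathbb E[g(sZ+\sqrt{1-s^2}Z')\mid Z]$. Hence $\|g(sZ)\|_q\le\|g\|_q$ for $s\in[0,1]$. Interpolating this polynomial in $s$ bounds each homogeneous part of $g$ by $C\|g\|_q$. This gives the bound on $g(2Z)$ and, with Nelson's inequality, the second claim.

For $|s|\le1$ we get $\|g(Z+sZ')\|_q=\|g(\sqrt{1+s^2}Z)\|_q\le C\|g\|_q$, and interpolation bounds the coefficient of $s$. The last claim is the Paley–Zygmund inequality for $|g(Z)|^q$. ∎

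**Lemma 2.** *Let $P(x)=\sum_{r\le D}c_rx^r$ have coefficients in a normed space. For $R$ larger than a constant,*
$$\mathbb P\big(|P(X)|\ge c\max_r|c_r|R^r\big)\ge\pi(R).$$
*Here $\pi(R)=e^{-CI(R)}$ under (A) and $\pi(R)=R^{-\gamma-o(1)}$ under (B), independently of $P$.*

*Proof.* Put $y_0=R$. Let $y_k'$ be a median of $|X|$ given $|X|\ge y_k$, and put $y_{k+1}=2y_k'$. The set $E_k=\{y_k\le|x|\le y_k'\}$ has probability at least $\frac12e^{-I(y_k)}$, and $I(y_k')\le I(y_k)+\log2$. Doubling the argument multiplies $I$ by at most $C$ under (A), and by $1+o(1)$ under (B). So each of $E_0,\dots,E_D$ has probability at least $\pi(R)$.

For any points $x_k\in E_k$ and $j\ne k$, we have $R+|x_j|\le4|x_k-x_j|$. Lagrange interpolation therefore gives
$$\sum_r|c_r|R^r\le(D+1)4^D\max_k|P(x_k)|.$$
Hence the desired lower bound on $|P|$ holds throughout at least one $E_k$. ∎

Given a Borel set $B$ and a fixed margin $\epsilon'>0$, mollification gives $\phi:\mathbb R\to[-1,0]$ that equals $0$ on $B$ and $-1$ off $B^{\epsilon'}$, with three derivatives bounded in terms of $\epsilon'$. For $p\ge1$ put $\psi=e^{p\phi}$. Then
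$$\mathbf 1_B\le\psi\le\mathbf 1_{B^{\epsilon'}}+e^{-p},\qquad e^{-p}\le\psi\le1.\tag{5}$$

**Lemma 3.** *Fix $q\in(2,3]$. Let $\zeta_i$ be independent centered vectors with covariance $\Sigma$ and $\mathbb E|\zeta_i|^q\le C$. Independently for each $i$, let $\zeta_i^s$ equal $\zeta_i$ with probability $s$ and $Z_i$ otherwise. For $g\in\mathcal P$ put $\Phi(s)=\mathbb E\psi(g(\zeta^s))$. Then for every $\theta\in(0,1]$,*
$$|\Phi'(s)|\le C\theta^{q-2}p^2\,\mathbb E\big[\psi(g)|\nabla g|^2\big]+\sum_i\Big(\mathbb P(p|\nabla_ig|>\theta)+\mathbb P(p|\langle\nabla_ig,\zeta_i\rangle|>1)\Big),\tag{6}$$
*where $g$ and its gradients are evaluated at $\zeta^s$.*

*Proof.* Write $g=a_i+\langle\nabla_ig,u_i\rangle$, where $a_i$ and $\nabla_ig$ do not involve $u_i$. Then
$$\Phi'(s)=\sum_i\mathbb E\big[\psi(a_i+\langle\nabla_ig,\zeta_i\rangle)-\psi(a_i+\langle\nabla_ig,Z_i\rangle)\big].$$
Let $\mathbb E_i$ integrate only the variables with index $i$. Under $\mathbb E_i$ the second-order Taylor polynomials at $a_i$ cancel.

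We have $|\psi^{(l)}|\le Cp^l\psi$ for $l\le3$, and $\psi(a+v)\le\psi(a)e^{Cp|v|}$. So the Taylor remainder for an increment $v$ is bounded by each of
$$C\psi(a_i)|pv|^3e^{Cp|v|}\qquad\text{and}\qquad C\psi(a_i)|pv|^q+\mathbf 1_{\{p|v|>1\}}.$$
Use the first bound for $Z_i$ and the second for $\zeta_i$. If $p|\nabla_ig|\le\theta$, the $i$-th conditional difference is at most
$$C\theta^{q-2}p^2\psi(a_i)|\nabla_ig|^2+\mathbb P_i(p|\langle\nabla_ig,\zeta_i\rangle|>1),$$
and $\psi(a_i)\le C\,\mathbb E_i\psi(g(\zeta^s))$. Otherwise the difference is at most $1$. Sum over $i$. ∎

### 5.2 Proof of Theorem 1

Fix a small $\epsilon>0$. The level $p$ is a large even integer, and $o(\cdot)$ refers to $p\to\infty$, uniformly in $n$, $F$ and $B$. We write $C_0$ for constants that do not depend on $\epsilon$. We shall find $K$ and $p_0$ such that, for $p\ge p_0$,
$$\mathbb P(F_\emptyset\in B)\le e^{C_0\epsilon p}\,\mathbb P(F\in B^\epsilon)+e^{-p/2},\tag{7}$$
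$$\mathbb P(F\in B)\le e^{C_0\epsilon p}\max_{|S|\le K}\mathbb P(F_S\in B^{2\epsilon})+e^{-p/2}.\tag{8}$$

These imply the theorem. Applying (7) conditionally on $(X_i)_{i\in S}$ extends it to every $F_S$. Next, suppose that $0<\pi\le1$ and $\pi\le e^{C_0\epsilon p}\pi'+e^{-p/2}$ for all even $p\ge p_0$. The least even $p\ge\max(p_0,2\log(2/\pi))$ gives
$$\pi^{1+2C_0\epsilon}\le C\pi'.\tag{9}$$
It then remains to rename $\epsilon$.

**Scales.** Let $\rho(q)$ be the least power of two with $I(\rho(q))\ge q$. By (A), for large $q\le q'$,
$$I(\rho(q))\le C_0q,\qquad \rho(q')/\rho(q)\ge C_0^{-1}(q'/q)^{1/\alpha},\qquad \log\rho(q)=o(q).$$
Put $R=\rho(\epsilon p)$, so that $R\ge cp^{1/\alpha}$. Define
$$N(g)=\max_{\mathbf r}R^{|\mathbf r|}\|\partial_{\mathbf r}g\|_p,\qquad |v|_R=\sum_{i,r}|v_{i,r}|R^{-r},$$
where $\mathbf r=0$ is allowed. Taylor's formula $g(\cdot+v)=\sum_{\mathbf s}v^{\mathbf s}\partial_{\mathbf s}g$ gives
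$$N\big(g(\cdot+v)-g\big)\le N(g)\sum_{l=1}^d|v|_R^l.\tag{10}$$
Setting some $u_i$ to zero amounts to integrating out the corresponding $Z_i$. It therefore increases none of the norms $\|\partial_{\mathbf r}g\|_q$.

**Truncation.** Choose $w\in(0,1)$ with $(1-w)/\alpha-wd/2>1$. Then choose $\nu>0$ with
$$4\nu\le\min\Big(\frac{1-w}\alpha-\frac{wd}2-1,\ \frac w{8d^2}\Big),$$
and put $L_i=(pi)^{\nu/d}$.

Let $P_i$ be the polynomial of degree at most $2D$ determined by
$$\mathbb E[X^j(1+P_i(X));\,|X|\le L_i]=\mathbb EX^j,\qquad0\le j\le2D.$$
The matrix of this linear system converges to an invertible Gram matrix, and $X$ has all moments. Hence $\sup_{|x|\le L_i}|P_i(x)|\le C_kL_i^{-k}$ for every $k$.

Let $\tilde X_i$ be independent, with densities $(1+P_i)\mathbf 1_{[-L_i,L_i]}$ with respect to the law of $X$. On any set of indices, their joint law is within a factor $2$ of the law of $(X_i)$ restricted to $\bigcap_i\{|X_i|\le L_i\}$. The vectors $\zeta_i=\xi(\tilde X_i)$ satisfy the assumptions of Lemma 3 with $q=3$, and
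$$\sum_r|\zeta_{i,r}|\le\ell_i:=C(pi)^\nu.$$

**Lemma 4.** *Fix $M$ and $\epsilon'>0$. Suppose that $N(g)\le M$ and $\|\nabla_ig\|_2\le Mi^{-1/(8d)}$ for all $i$. Then for every Borel set $B$,*
$$\mathbb P(g(\zeta)\in B)\le e^{o(p)}\big(\mathbb P(g(Z)\in B^{\epsilon'})+e^{-p}\big).$$
*The same holds with $\zeta$ and $Z$ exchanged.*

*Proof.* We first bound moments along the interpolation. Let $U$ be a centered variable and $V$ a centered Gaussian with the same variance. For $2\le j\le p$ we have
$$\binom pj|a|^{p-j}|U|^j\le\frac{p^2a^{p-2}U^2+p^pU^p}{j!}.$$
Therefore
$$\mathbb E(a+U)^p\le a^p+p^2a^{p-2}\mathbb EU^2+p^p\mathbb EU^p\le\mathbb E(a+2V)^p+p^p\mathbb EU^p.$$
If $U$ is Gaussian, the last term can be omitted. Applying this to one index after another, and then using Lemma 1, we obtain for every $h\in\mathcal P$
$$\mathbb E\,h(\zeta^s)^p\le C^p\sum_{\mathbf r}\|\partial_{\mathbf r}h\|_p^p\prod_{i\in S(\mathbf r)}(p\ell_i)^p.\tag{11}$$

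Let $S=S(\mathbf r)\ne\emptyset$ and $j=\max S$. The hypotheses, (4) and Lemma 1 bound $\|\partial_{\mathbf r}g\|_p$ both by $Cp^{-|S|/\alpha}$ and by $Cp^{d/2}j^{-1/(8d)}$. Their geometric mean with weights $1-w$ and $w$ gives
$$\|\partial_{\mathbf r}g\|_p\le C\prod_{i\in S(\mathbf r)}p^{-1}(pi)^{-4\nu}.$$
This also holds for $\mathbf r=0$.

Apply (11) to the components of $\nabla_ig$. Apply it also to $h=\langle\nabla g,Z'\rangle$ for fixed $Z'$, and integrate over $Z'$ using Lemma 1. The sums over $\mathbf r$ are controlled by $\sum_j(pj)^{-3\nu p}\le1$. Since $\|\langle v,Z'\rangle\|_p\ge c\sqrt p\,|v|$, we find
$$\big\|\,p|\nabla_ig(\zeta^s)|\,\big\|_p\le C(pi)^{-4\nu},\qquad \big\|\,|\nabla g(\zeta^s)|\,\big\|_p\le Cp^{-1/2}.$$

Now use (6) with $q=3$ and $\theta=p^{-\nu}$. By Markov's inequality, the sum of probabilities is at most
$$2\sum_i\big(C(pi)^{-3\nu}\big)^p\le e^{-p}\le\Phi(s).$$
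By Hölder's inequality and (5),
$$\mathbb E[\psi(g)|\nabla g|^2]\le Cp^{-1}\Phi(s)^{1-2/p}\le Ce^2p^{-1}\Phi(s).$$
Thus $|\Phi'|\le Cp^{1-\nu}\Phi$ on $[0,1]$, and (5) completes the proof. ∎

If we only know that $N(g)\le M$, we can relabel the variables so that $\|\nabla_ig\|_2$ is nonincreasing. Then $\|\nabla_ig\|_2\le Ci^{-1/2}$ by (4). Lemma 4 and the comparison of laws give
$$\mathbb P(g(Z)\in B)\le e^{o(p)}\big(\mathbb P(g(\boldsymbol\xi)\in B^{\epsilon'})+e^{-p}\big).\tag{12}$$

The next lemma handles polynomials for which $N(g)$ is large.

**Lemma 5.** *There is $M_\epsilon\ge1$ with the following property. If $N(g)>M_\epsilon$, the multi-index $\mathbf r$ attains $N(g)$, and $S=S(\mathbf r)$, then*
$$\mathbb P(|g(\boldsymbol\xi)|>1)\ge e^{-C_0\epsilon p},\qquad\mathbb P(|g_S|>1)\ge e^{-C_0\epsilon p}.$$

*Proof.* The polynomial $h=\partial_{\mathbf r}g/\|\partial_{\mathbf r}g\|_p$ does not involve the indices in $S$. By maximality of $\mathbf r$, we have $N(h)=1$. Lemma 1 with $q=\epsilon p$ and $q'=p$ gives $\mathbb P(|h(Z)|\ge2c)\ge e^{-C_0\epsilon p}$ for some $c=c(\epsilon)>0$. By (12), also $\mathbb P(|h(\boldsymbol\xi)|\ge c)\ge e^{-C_0\epsilon p}$.

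Condition on the variables outside $S$. Then $g$ is a polynomial in $(X_i)_{i\in S}$ whose coefficient at $\prod_iX_i^{r_i}$ is $\partial_{\mathbf r}g$. Apply Lemma 2 successively to these at most $d$ variables. It gives $|g|\ge cR^{|\mathbf r|}|\partial_{\mathbf r}g|$ with conditional probability at least $e^{-C_0\epsilon p}$. So both $|g(\boldsymbol\xi)|$ and $|g_S|$ are at least $cN(g)$ with the stated probability. ∎

If $N(f)>M_\epsilon$, Lemma 5 makes (7) and (8) trivial, because $B\supset\{|x|>1\}$. Assume from now on that $N(f)\le M_\epsilon$. Then (7) follows from (12). We prove (8) in three steps, with the variables labeled so that $\|\nabla_if\|_2\le Ci^{-1/2}$.

**Step 1: the largest values.** Let $\delta\in(0,\epsilon)$ be a constant that will be chosen in Step 2. Put
$$H=\rho(2p),\qquad H_\delta=\rho(\delta p),\qquad m=\lceil H^{8d+d/\nu}\rceil=e^{o(p)},\qquad K_0=\lceil2/\delta\rceil.$$
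Let $\mathcal E$ be the event on which

- $|X_i|\le H$ for all $i\le m$;
- $|X_i|\le L_i$ for all $i>m$;
- at most $K_0$ indices $i\le m$ have $|X_i|>H_\delta$.

By (A), $I(L_i)\ge8\log(pi)$ for all $i$. For $i>m$ we also have $L_i\ge H$, so $I(L_i)\ge2p$. Hence
$$\mathbb P(\mathcal E^c)\le me^{-2p}+e^{-3p/2}\sum_i(pi)^{-2}+m^{K_0+1}e^{-2p}\le e^{-p}.$$

Fix a set $S$ of at most $K_0$ indices $i\le m$, and values $|x_i|\le H$ for $i\in S$. Let $g$ be $f$ with $u_i=\xi(x_i)$ substituted for $i\in S$. Let $\mathcal E_S$ be the event that $|X_i|\le H_\delta$ for all $i\le m$ outside $S$, and $|X_i|\le L_i$ for all $i>m$. We claim that
$$\mathbb P(g(\boldsymbol\xi)\in B,\ \mathcal E_S)\le e^{C_0\epsilon p}\sum_{S'}\mathbb P(g_{S'}\in B^{2\epsilon})+e^{-p+o(p)},\tag{13}$$
where $S'$ runs over sets of at most $d$ indices $i\le m$ outside $S$.

For $i>m$ we have $\|\nabla_ig\|_2\le CH^di^{-1/2}\le i^{-1/4}$. If $S(\mathbf r)$ contains such an index, then, since $p,R\le H$,
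$$R^{|\mathbf r|}\|\partial_{\mathbf r}g\|_p\le CH^{3d}m^{-1/2}<1.$$
So if $N(g)>M_\epsilon$, the maximizing multi-index is supported on indices $i\le m$, and (13) follows from Lemma 5.

**Step 2: the intermediate values.** Suppose now that $N(g)\le M_\epsilon$. Permute the labels $i\le m$ so that $\|\nabla_ig\|_2\le Ci^{-1/4}$ for all $i$. The thresholds $L_i$ now refer to the new labels. Let
$$U=\{i\le m:\ i\notin S,\ |X_i|>L_i\}.$$
Since $\mathbb P(I(|X|)\ge x)\le e^{-x}$, the Cauchy–Schwarz inequality gives
$$\mathbb E\exp\Big(\frac14\sum_{i\in U}I(|X_i|)\Big)\le\prod_i\big(1+\sqrt2\,e^{-I(L_i)/2}\big)\le2.$$
At a cost of $2e^{-p}$, we may therefore assume $\sum_{i\in U}I(|X_i|)\le4p$. In particular $|U|\le4p$.

For $t_0\le x\le H_\delta$, assumption (A) gives $x\le C_0H_\delta I(x)/(\delta p)$. Thus on $\mathcal E_S$,
$$\sum_{i\in U}|X_i|\le C_0H_\delta/\delta\le\eta R,\qquad\eta:=C_0\epsilon^{-1/\alpha}\delta^{1/\alpha-1}.$$
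Because $\alpha<1$, we can make $\eta$ as small as we wish by the choice of $\delta$.

Fix such a set $U$ and values $(x_i)_{i\in U}$. Put $v=(\xi(x_i))_{i\in U}$, so that $|v|_R\le2d\eta\le1$. Let $g'$ and $g^0$ be obtained from $g$ by substituting $v$ and $0$, respectively, on $U$. By (10), $N(g'-g^0)\le C\eta$ and $N(g')\le C$, with $C$ independent of $\delta$.

Since $|U|\le4p$, the $L^{dp}$ norm of $|Z_U|_R$ is at most $Cp/R=o(1)$. Applying (10) conditionally on $Z_U$ gives $\|g-g^0\|_p=o(1)$. We now fix $\delta$ so small that $\|g-g'\|_p\le\epsilon/e$ for large $p$. Then
$$\mathbb P(|g(Z)-g'(Z)|>\epsilon)\le e^{-p}.$$

Taylor's formula and (4) give $\|\nabla_ig'\|_2\le CR^di^{-1/4}$. The bound on $N(g')$ gives $\|\nabla_ig'\|_2\le C/R$. Taking a geometric mean,
$$\|\nabla_ig'\|_2\le Ci^{-1/(4d+4)}\le Ci^{-1/(8d)}.$$
So Lemma 4 applies to $g'$, and
$$\mathbb P\big(g'(\boldsymbol\xi)\in B,\ |X_i|\le L_i\ \forall i\notin S\cup U\big)\le2\,\mathbb P(g'(\zeta)\in B)\le e^{o(p)}\big(\mathbb P(g(Z)\in B^{2\epsilon})+2e^{-p}\big).$$
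Integrate over $(x_i)_{i\in U}$ and sum over $U$. The total mass is at most $\prod_i(1+e^{-I(L_i)})\le2$. This proves (13).

**Step 3: summation.** Decompose $\mathcal E$ according to the set $S=\{i\le m:|X_i|>H_\delta\}$. Integrate (13) over $(x_i)_{i\in S}$. The integral of $\mathbb P(g_{S'}\in B^{2\epsilon})$ is at most $\mathbb P(F_{S\cup S'}\in B^{2\epsilon})$. There are at most $(m+1)^{K_0+d}=e^{o(p)}$ pairs $(S,S')$. Hence (8) holds with $K=K_0+d$. ∎

### 5.3 Proof of Corollary 1

Assumption (W) implies (A), and now $R\asymp p^{1/\alpha}$. Scale so that $t=1$. By Theorem 1 and the argument for (9), it suffices to prove, for fixed $K$ and large even $p$,
$$\max_{|S|\le K}\mathbb P(|F_S|>1)\le e^{C_0\epsilon p}\,\Theta(1-\epsilon)+e^{-p/2},\tag{14}$$
$$\Theta(1)\le e^{C_0\epsilon p}\max_S\mathbb P(|F_S|>1-\epsilon)+e^{-p/2}.\tag{15}$$

Suppose first that $N(f)$ exceeds a large constant and is attained at $\mathbf r$. Then (15) follows from Lemma 5. The coefficient of $\prod_iy_i^{r_i}$ in $F^y$ is $\partial_{\mathbf r}f(Z)$. By interpolation, $|F^y|\ge cR^{|\mathbf r|}|\partial_{\mathbf r}f(Z)|$ for at least one of the boundedly many $y\in\{0,R,\dots,DR\}^{S(\mathbf r)}$. Each of these has $J(y)\le C_0\epsilon p$. Lemma 1 gives $\Theta(1)\ge e^{-C_0\epsilon p}$, and (14) follows.

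Suppose now that $N(f)\le C$. Let $x$ be supported on a set $S$ of bounded size, and let $\|x\|_1,\|y\|_1\le Cp^{1/\alpha}$. Using (10) as in Step 2,
$$\big\|f\big((\xi(x_i))_{i\in S},Z_{S^c}\big)-F^y\big\|_p\le C'p^{-1/\alpha}\|x-y\|_1+o(1),\tag{16}$$
where $C'$ depends on the bounds for $N(f)$ and the $\ell_1$ norms, but not on $|S|$. When the right side is at most $\epsilon/e$, the two variables differ by more than $\epsilon$ with probability at most $e^{-p}$.

For (14), we may assume $|X_i|\le Cp^{1/\alpha}$ on $S$, at a cost of $e^{-p}$. Cover this region by boundedly many cubes of the grid $\delta p^{1/\alpha}\mathbb Z^S$, with $\delta$ small. If $y$ is the vertex of a cube nearest the origin, the cube has probability at most $e^{-J(y)+o(p)}+e^{-p}$. Now (16) gives (14).

For (15), we need only consider $y$ with $J(y)\le p$. Then $\|y\|_1\le Cp^{1/\alpha}$. The set $S=\{i:|y_i|>\delta p^{1/\alpha}\}$ has at most $C\delta^{-\alpha}$ elements, and
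$$\sum_{i\notin S}|y_i|\le C\delta^{1-\alpha}p^{1/\alpha}.$$
The event that $1<X_i/y_i\le1+\delta$ for all $i\in S$ has probability at least $e^{-J(y)-o(p)}$. For small $\delta$, (16) gives (15). ∎

### 5.4 Proof of Corollary 2

Write $Z_i=(u_i,\mu u_i+\tau w_i)$ with independent standard Gaussians $u_i,w_i$. For $F=Q_A$ we have, in law,
$$F^y=y^TAy+2y^TA_0u+u^TA_0u+\mu\langle a,u\rangle+\tau|a|w.$$
Consider the Gaussian laws of $(u,w)$ with mean $(h,z)$ and independent coordinates in an eigenbasis of $A_0$. Give them variance $1+b_j$ along the $j$-th eigenvector and variance $1$ for $w$. Such a law has relative entropy equal to (1) minus $J(y)$. Since $\operatorname{tr}A_0=0$, the mean of $F^y$ under it is (2).

Fix $y$ and $G=\pm F^y$. Let $q$ be the infimum of the entropy over those laws in this family under which $G$ has mean at least $t$. We claim that
$$c(1+q)^{-4}e^{-q}\le\mathbb P(G>t)\le e^{-q}.\tag{17}$$
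By hypercontractivity, a nonzero centered Gaussian quadratic polynomial takes each sign with probability at least $c$. This settles the case $t\le\mathbb EG$, where $q=0$. If $t\ge\operatorname{ess\,sup}G$, all terms in (17) vanish.

In the remaining case, some tilt $\mathbb Q\propto e^{sG}\,\mathbb P$ with $s>0$ gives $G$ mean $t$. This law belongs to the family and minimizes the entropy. With $W=s(G-t)=\log\frac{d\mathbb Q}{d\mathbb P}-q$, we have
$$\mathbb P(G>t)=e^{-q}\,\mathbb E_{\mathbb Q}[e^{-W};W>0].$$
This proves the upper bound. In the eigenbasis of $A_0$,
$$v^2:=\operatorname{Var}_{\mathbb Q}W=\tfrac12\sum_jb_j^2+\sum_j(1+b_j)h_j^2+z^2\le C(1+q)^2.$$

For $\eta\le1$, let $\pi=\mathbb Q(0<W\le\eta v)$. If $\pi$ is below a small constant, the function $\min(W_+/(\eta v),1)$ takes each of the values $0$ and $1$ with probability at least $c$. The Gaussian Poincaré inequality, in coordinates standardized for $\mathbb Q$, then gives
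$$c\le(\eta v)^{-2}\,\mathbb E_{\mathbb Q}[|\nabla W|^2;\,0<W\le\eta v]\le C\eta^{-2}\pi^{1/2}.$$
So $\pi\ge c\eta^4$ in all cases. Taking $\eta=\min(1,1/v)$ proves (17).

It follows that
$$c(1+\mathcal I_A(t))^{-4}e^{-\mathcal I_A(t)}\le\Theta(t)\le2e^{-\mathcal I_A(t)}.$$
By Corollary 1, it remains to prove (3).

Take a point of cost $q$ and value $V$ with $|V|\ge t$. Replacing $(A,z)$ by $(-A,-z)$ if needed, assume $V>0$. Write $V=V_1+V_2+V_3$ for the three groups in (2). In each of the following cases we increase $|V|$ by at least $\epsilon V$, at an extra cost of at most $C\epsilon q$.

- If $|V_2|\ge V/8$, then $|a|\sqrt q\ge cV$. Increase $z$ by $C\epsilon\sqrt q$.
- If $|V_2|<V/8$ and $V_1\ge V/4$, multiply $(y,h,z)$ by $1+4\epsilon$.
- Otherwise $V_3\ge V/2$. If the indices with $b_j\ge e^{-9}-1$ contribute at least $V/4$, multiply these $b_j$ by $1+4\epsilon$.
- If they do not, the indices with $b_j<e^{-9}-1$ and $\lambda_j<0$ satisfy $\sum|\lambda_j|\ge V/4$. Each of them costs at least $4$. Set these $b_j$ equal to $8$ and all other variables equal to zero. The new value is at most $-2V$, and the cost has not increased.

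This proves (3). ∎

### 5.5 Proofs of Theorem 2 and Corollary 4

Scale so that $t=1$ and $\|f\|_2\le1$. We may assume $F$ is not constant. Put $T_\beta=\sum_{i,r}\sigma_{i,r}^{\beta/r}$, so that $T(1)=T_\gamma$. By (4), $T_{2D}\le C$. Hölder's inequality gives
$$T_\beta\le C\,T_{\beta'}^{(\beta-2D)/(\beta'-2D)}\qquad(2D<\beta<\beta').\tag{18}$$

Fix $\beta\in(2D,\gamma)$ close to $\gamma$, and put $q=\min(3,\beta/D)>2$. Call a sequence of independent centered vectors $\zeta_i$ *admissible* if they have covariance $\Sigma$ and $\mathbb E|\zeta_{i,r}|^{\beta/r}\le C$. All coordinatewise mixtures of $\boldsymbol\xi$ and $Z$ are admissible.

Let $g\in\mathcal P$ have coefficients in a Euclidean space. For admissible $\zeta$,
$$\|g(\zeta)\|_q\le C\|g\|_2,\qquad\mathbb P\big(|g(\zeta)|\ge\tfrac12\|g\|_2\big)\ge c.\tag{19}$$
To see this, write
$$g(\zeta)=g(0)+\sum_{i,r}\zeta_{i,r}\,g_{i,r}(\zeta_1,\dots,\zeta_{i-1}).$$
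The inequalities of Burkholder and Minkowski bound $\|g(\zeta)\|_q^2$ by $C(|g(0)|^2+\sum_{i,r}\|g_{i,r}(\zeta)\|_q^2)$. Induction on the degree gives the first claim, and Paley–Zygmund gives the second.

For $\mathbf r\ne0$ let $\bar r=\max_ir_i$, and define
$$T_g(u)=\sum_{\mathbf r\ne0}\big(\|\partial_{\mathbf r}g\|_2/u\big)^{\beta/\bar r}.$$

**Lemma 6.** *For admissible $\zeta$, integers $m\ge1$ and $u>0$ with $u\ge\|g\|_2$,*
$$\mathbb P(|g(\zeta)|>Cm^du)\le CT_g(u)+Ce^{-m}\|g\|_2^2/u^2.$$

*Proof.* Let $\chi=\zeta-\zeta'$, where $\zeta'$ is an independent copy. Since $\mathbb E[g(\chi)\mid\zeta]=g(\zeta)$, applying (19) conditionally gives
$$\mathbb P(|g(\zeta)|>2x)\le C\,\mathbb P(|g(\chi)|>x).$$
Let $\mathcal E_{\mathbf s}=\{\|\partial_{\mathbf s}g\|_2|\chi^{\mathbf s}|\le u\}$ and $\mathcal E=\bigcap_{\mathbf s}\mathcal E_{\mathbf s}$. Markov's inequality gives $\mathbb P(\mathcal E^c)\le CT_g(u)$.

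Write $g=\sum_{\mathbf r}c_{\mathbf r}u^{\mathbf r}$ and put
$$V=\sum_{\mathbf r}|c_{\mathbf r}|^2(\chi^{\mathbf r})^2\prod_{\mathbf s}\mathbf 1_{\mathcal E_{\mathbf s}},$$
where $\mathbf s$ runs over the restrictions of $\mathbf r$ to subsets of its support. Multiplying the $\chi_i$ by independent signs changes neither their law nor $\mathcal E$ nor $V$. So Bonami's inequality gives
$$\mathbb E[|g(\chi)|^{2m};\mathcal E]\le(Cm^d)^m\,\mathbb EV^m.$$

Let $U$ be a set of at most $dm$ indices. Grouping the multi-indices by their restriction to $U$ gives
$$\mathbb E[V\mid\chi_U]\le C\sum_{S(\mathbf s)\subset U}\|\partial_{\mathbf s}g\|_2^2(\chi^{\mathbf s})^2\mathbf 1_{\mathcal E_{\mathbf s}}\le Cm^du^2.$$
For $k<m$, each term in the expansion of $V^k$ involves at most $dm$ indices. Hence $\mathbb EV^{k+1}\le Cm^du^2\,\mathbb EV^k$. Since $\mathbb EV\le C\|g\|_2^2$, we obtain
$$\mathbb E[|g(\chi)|^{2m};\mathcal E]\le(Cm^du)^{2m}\|g\|_2^2/u^2.$$
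Markov's inequality completes the proof. ∎

**Comparison with the Gaussian polynomial.** Let $p=\lfloor\log(1/T_\beta)\rfloor$. If $p$ is below a constant, then $T_\gamma\ge c$ by (18), and the comparison is trivial. So let $p$ be large.

Group each $\mathbf r\ne0$ with a pair $(i,r)$ such that $r=r_i=\bar r$. Since $\beta/r\ge2$, inequality (4) gives $T_f(1)\le CT_\beta\le Ce^{-p}$. We now estimate the terms of (6) for $g=f$ and $\zeta=\boldsymbol\xi$.

We have $\|\nabla f\|_2\le C$ and $T_{\nabla f}(u)\le Cu^{-q}e^{-p}$ for $u\ge1$. Lemma 6 with $u=C2^j$ and $m=p+j$ gives
$$\mathbb P\big(|\nabla f|>C(p+j)^d2^j\big)\le Ce^{-p}\big(2^{-jq}+e^{-j}4^{-j}\big).$$
Summing over $j\ge0$ yields $\mathbb E[|\nabla f|^2;|\nabla f|>Cp^d]\le Cp^{2d}e^{-p}$. Since $\Phi\ge e^{-p}$, it follows that
$$\mathbb E[\psi(f)|\nabla f|^2]\le Cp^{2d}\Phi.$$
Take $\theta=p^{-(2d+4)/(q-2)}$. The first term in (6) is then at most $\Phi/p$.

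Let $g_i$ be either $\nabla_if$ or $\langle\nabla_if,u_i\rangle$. Then $\|g_i\|_2\le Ce^{-p/\beta}$ and $\sum_i\|g_i\|_2^2\le C$. We also have $\sum_iT_{g_i}(1)\le CT_f(1)$. Indeed, each $\|\partial_{\mathbf r}g_i\|_2$ is at most $C\|\partial_{\mathbf r'}f\|_2\le C$ for some extension $\mathbf r'$ of $\mathbf r$ with support $S(\mathbf r)\cup\{i\}$. This extension has $\bar r'\ge\bar r$, and each $\mathbf r'$ occurs boundedly many times.

Lemma 6 with $m=p$ and $u=\theta/(Cp^{d+1})$ now bounds the sum of probabilities in (6) by $p^Ce^{-p}$. Altogether,
$$|\Phi'|\le\Phi/p+p^Ce^{-p}.$$
By (18), $p^Ce^{-p}\le KT_\gamma^{1-\epsilon}$ if $\beta$ is close enough to $\gamma$. Gronwall's inequality and (5) give both comparisons in Theorem 2.

**The lower bound.** Let $(X_i')$ be an independent copy of $(X_i)$. Let independent signs $\omega_i$ select $X_i^\omega\in\{X_i,X_i'\}$. Given the two samples, $F(X^\omega)$ is a Rademacher polynomial of degree at most $d$. Put $V^2=\mathbb E_\omega F(X^\omega)^2$. The inequalities of Bonami and Paley–Zygmund give
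$$\mathbb P(|F|>1)\ge c\,\mathbb P(V>2).$$

Put $\chi_i=\frac12(\xi(X_i)-\xi(X_i'))$ and
$$V_i^2=\mathbb E_\omega\langle\chi_i,\nabla_if(\xi(X^\omega))\rangle^2,\qquad M_i^2=\mathbb E[V_i^2\mid\chi_i].$$
Since $V_i$ is the norm of the part of $F(X^\omega)$ that is odd in $\omega_i$, we have $V_i\le V$. By Jensen's inequality and (19), $\mathbb E[V_i^q\mid\chi_i]\le CM_i^q$. Hence $\mathbb P(V_i\ge M_i/2\mid\chi_i)\ge c$.

The events $\{M_i>4\}$ are independent, and $\Lambda=\sum_i\mathbb P(M_i>4)\le C$ by (4). The number of indices with $M_i>4$ and $V_i\ge M_i/2$ has mean at least $c\Lambda$ and second moment at most $\Lambda+\Lambda^2$. Therefore $\mathbb P(V>2)\ge c\Lambda$.

Given $X_i'$, the variable $M_i$ is the norm of an $L^2$-valued polynomial in $X_i$. Its $r$-th coefficient has norm $\sigma_{i,r}/2$. Lemma 2 with $R=C\sigma_{i,r}^{-1/r}$ gives $\mathbb P(M_i>4)\ge c\,\sigma_{i,r}^{\beta'/r}$ for any fixed $\beta'>\gamma$. Hence $\mathbb P(|F|>1)\ge cT_{\beta'}$. Taking $\beta'$ close to $\gamma$ and using (18) completes the proof of Theorem 2. ∎

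**Proof of Corollary 4.** Take $D=2$, or $D=1$ if $a=0$. Then $\sigma_{i,1}=2|A_0e_i|$ and $\sigma_{i,2}=|a_i|$. The tail of $|F_\emptyset|$ is given by (17) with $y=0$. The proof of (3) preserves the condition $y=0$, so (3) holds for $\mathcal I_A^0$. The first inequality of Theorem 2 now gives the upper bound. The other two, with the comparison applied at the threshold $t/(1-\epsilon)$, give the lower bound. ∎

## 6. Conclusion

Under (A), the tail exponent of every polynomial of fixed degree is that of a hybrid in which all but boundedly many variables are Gaussian. Under (B), it is determined by the Gaussian polynomial and the influences. For quadratic forms with Weibull or polynomial tails, this gives the Hanson–Wright extension proposed in [2], with matching lower bounds for every matrix.

The constants $K$ are not explicit. In degree three and higher, we reduce the problem to tails of Gaussian polynomials and do not evaluate those tails. The boundary cases, such as $I(t)=t/\log t$ or $\gamma=2D$, are not covered.
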